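\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ivee}{\mathbin{\backslash\!\backslash\!/}}
\newcommand{\bigivee}{\mathop{\big\backslash\!\big\backslash\!\big/}}
\newcommand{\inqB}{\mathsf{InqB}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\TQBF}{\mathsf{TQBF}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Sup}{\mathrm{Sup}}

\title{The price of alternation in model checking for\\ inquisitive propositional logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper asks what a formula of \emph{inquisitive propositional logic} $\inqB$ has to pay in order to simulate alternating quantifiers. We show that every world still in play must be mentioned again at each alternation. As a result, model checking drops to a fixed level of the polynomial hierarchy when each world is mentioned a bounded number of times, and to polynomial time on instances of bounded clique-width.

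Inquisitive logic treats questions alongside statements by evaluating formulas at \emph{information states}, which are sets of worlds. Its implication quantifies over all substates of the current state. Grilletti and Ciardelli \cite{GC} used this quantifier to prove that the model checking problem $\MC(\inqB)$ is $\PSPACE$-complete.

Their reduction from $\TQBF$ has a curious feature. At every change of quantifier it inserts a formula $S_k$ that mentions \emph{all} the worlds of the model, so a prefix of $l$ quantifiers can turn into a formula of size quadratic in $l$. Nothing of the kind is needed in $\TQBF$ itself, which stays $\PSPACE$-complete with three occurrences per variable, and also on matrices of constant pathwidth \cite{AO}. Can the formulas $S_k$ be replaced by something local?

We give three negative answers. View a formula as a tree whose \emph{leaves} are its maximal classical subformulas, and join each world of the state to the leaves it falsifies. Call the maximal degree of a world in this graph the \emph{load} of the instance.
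\begin{enumerate}
\item On instances of load at most $r$, model checking is $\Pi^p_{r-1}$-complete for each $r\ge2$, and in $\mathsf P$ for $r=1$ (Theorem \ref{thm:load}).
\item Instances whose graph has rank-width $k$, and so also those of treewidth or clique-width $k$, can be decided in polynomial time multiplied by a tower of exponentials of height $O(k)$. Unless $\mathsf P=\mathsf{NP}$, the height cannot be reduced to $o(k)$, even for pathwidth (Theorem \ref{thm:width}).
\item A formula with $m$ leaves can be checked in alternating polynomial time with $O(\sqrt m)$ alternations (Theorem \ref{thm:alt}). Moreover, consider translations that plug the matrix of a quantified formula into a fixed template over polynomially many worlds, in the sense of Definition \ref{def:template}. Unconditionally, a template for $l$ alternating quantifiers needs $\Omega(l^2/\log l)$ leaves or $\Omega(l/\log l)$ copies of the matrix (Theorem \ref{thm:template}). Among such translations, the quadratic size in \cite{GC} is optimal up to a logarithmic factor.
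\end{enumerate}
No bound on the nesting of implications is assumed in any of these results.

The hardness proof of \cite{GC} builds on work on logics with team semantics \cite{EL,ELY}; see also \cite{HKVV}. The closest study of structural parameters is by Mahmood and Meier \cite{MM}, for propositional dependence logic, which has no implication. Their graph of a formula together with a team has small treewidth only if there are few worlds or few atoms. Our width is bounded in both of these cases, but also on instances with arbitrarily many distinct worlds and atoms. For quantified Boolean formulas, tractability is known when treewidth \emph{and} alternation are bounded \cite{Chen}, with a non-elementary dependence on these parameters \cite{PV,FHP}. In $\inqB$ it turns out that bounding the width already bounds the alternation that matters. One of our ingredients, the bound on minimal counterexamples in Lemma \ref{lem:crit}(c), is known from the theory of \emph{coherence} \cite{Kontinen,CG}.

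Section \ref{sec:prelim} fixes the logic and the parameters. Section \ref{sec:alg} identifies the states that matter inside an antecedent and derives the three algorithms. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Ciardelli} for background on inquisitive logic. We write $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and $\log^*N$ is the least $i$ with $\tow(i)\ge N$.

\subsection{Inquisitive propositional logic}

Formulas of $\inqB$ are built from atoms and $\bot$ by $\land$, $\to$ and the \emph{inquisitive disjunction} $\ivee$. A \emph{model} $\mathcal M=\langle W,V\rangle$ consists of a finite set of worlds $W$ and a set $V(p)\subseteq W$ for each atom $p$. A \emph{state} is a subset of $W$.

\begin{definition}[Support]
The relation $t\vDash\phi$ is given by the following clauses.
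\[
\begin{array}{lcl}
t\vDash p &\iff& t\subseteq V(p)\\
t\vDash\bot &\iff& t=\emptyset\\
t\vDash\phi\land\psi &\iff& t\vDash\phi\text{ and }t\vDash\psi\\
t\vDash\phi\ivee\psi &\iff& t\vDash\phi\text{ or }t\vDash\psi\\
t\vDash\phi\to\psi &\iff& \text{every $t'\subseteq t$ with $t'\vDash\phi$ has $t'\vDash\psi$}
\end{array}
\]
\end{definition}

\noindent
The empty state supports every formula, and support passes to subsets (\emph{persistency}). Accordingly, a \emph{proposition} is a family of states that contains $\emptyset$ and is closed under subsets. A formula without $\ivee$ is \emph{classical}. It is supported by $t$ iff it is true, in the usual sense, at every world of $t$.

The problem $\MC(\inqB)$ asks, given $\langle\mathcal M,s,\phi\rangle$, whether $s\vDash\phi$. From now on all states are subsets of $s$.

\subsection{The graph of an instance}

\begin{definition}
The \emph{skeleton} $T$ of $\phi$ is its syntax tree, with each maximal classical subformula contracted to a leaf. The \emph{graph} $G$ of $\langle\mathcal M,s,\phi\rangle$ has as vertices the nodes of $T$ and the worlds of $s$. Its edges are those of $T$, together with an edge between a world and each leaf that is false at it. The \emph{load} of the instance is the maximal degree of a world in $G$.
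\end{definition}

\noindent
The graph can be computed in polynomial time. We identify a node of $T$ with the subtree below it and with the corresponding occurrence of a subformula. A state supports a leaf iff it contains no neighbour of that leaf.

A \emph{decomposition} of $G$ is a rooted binary tree $\Delta$ whose leaves are the vertices of $G$. Each node $\delta$ of $\Delta$ defines a \emph{cut}, which separates the set $X_\delta$ of vertices below $\delta$ from the others. The \emph{width} of $\Delta$ is the largest rank over $\mathbb F_2$ of the adjacency matrix between the two sides of a cut. The \emph{rank-width} of $G$ is the least width of a decomposition.

Rank-width is at most clique-width \cite{OS}, and at most treewidth plus one \cite{Oum}. For an $n$-vertex graph of rank-width $k$, a decomposition of width at most $3k+1$ can be found in time $2^{O(k)}n^{O(1)}$ \cite{OS}.

\section{Guards and model checking algorithms}\label{sec:alg}

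\subsection{Critical states}

The \emph{trace} of a world on a node $B$ is the set of leaves of $B$ that it falsifies. Two states are \emph{$B$-equivalent} if their worlds have the same non-empty traces on $B$.

\begin{lemma}\label{lem:twin}
If $t$ and $t'$ are $B$-equivalent, then $t\vDash B$ iff $t'\vDash B$.
\end{lemma}
\begin{proof}
We show by induction on the nodes of $B$ that $B$-equivalent states agree on them. Leaves, $\land$ and $\ivee$ are immediate. For implications, every subset of $t$ is $B$-equivalent to a subset of $t'$ of no greater size, obtained by choosing one world for each non-empty trace. The same holds with $t$ and $t'$ exchanged.
\end{proof}

A state is \emph{critical} for $B$ if it does not support $B$ but all its proper subsets do. By persistency,
\begin{equation}\label{eq:imp}
t\nvDash A\to B\quad\iff\quad\text{some $t'\subseteq t$ is critical for $B$ and supports $A$.}
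\end{equation}

\begin{lemma}\label{lem:crit}
Let $t$ be critical for $B$.
\begin{enumerate}
\item[(a)] Every world of $t$ falsifies a leaf of $B$.
\item[(b)] Distinct worlds of $t$ have distinct traces on $B$.
\item[(c)] $|t|$ is at most the number of leaves of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) or (b) failed, then $t$ would be $B$-equivalent to a proper subset of itself, against Lemma \ref{lem:twin}.

For (c) we use induction on $B$. A state critical for a leaf is a singleton. A state critical for a conjunction is critical for one of the conjuncts. A state critical for $B_1\ivee B_2$ contains a critical state for each $B_i$, and by minimality it is their union. By \eqref{eq:imp} and minimality, a state critical for an implication is critical for its consequent.
\end{proof}

\subsection{Guards and witnesses}

By \eqref{eq:imp}, an antecedent only has to be evaluated at states that are critical for its consequent. These restrictions accumulate as antecedents are nested.

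\begin{definition}
The \emph{guards} of a node $v$ are the consequents $B$ of the implications $A\to B$ in $T$ such that $v$ lies in $A$ (possibly $v=A$). A state is \emph{relevant} at $v$ if, for every guard $B$ of $v$, it is contained in a state critical for $B$.
\end{definition}

\noindent
The guards of $v$ hang off the path from the root to $v$. Hence they are disjoint from each other and from $v$. Subsets of relevant states are relevant, and at the root every state is relevant.

For $D\ge1$, let $\mathcal A_D$ be the set of antecedents in $T$ that have exactly $D$ guards. These subtrees are pairwise disjoint, and the nodes outside them are those with fewer than $D$ guards. A \emph{$D$-modification} $\vDash^*$ of support is obtained by choosing a proposition $\mathcal I_A$ for each $A\in\mathcal A_D$, putting $t\vDash^*A$ iff $t\in\mathcal I_A$, and using the ordinary clauses at nodes with fewer than $D$ guards. It is again persistent, so \eqref{eq:imp} holds for it.

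\begin{lemma}[Guard lemma]\label{lem:guard}
Suppose that $\vDash^*$ and $\vDash$ agree at each $A\in\mathcal A_D$ on the states relevant at $A$. Then $s\vDash^*\phi$ iff $s\vDash\phi$.
\end{lemma}
\begin{proof}
We show, from the bottom up, that the two relations agree at each node $v$ with fewer than $D$ guards on the states relevant at $v$. This is clear for leaves. It is also clear for $\land$ and $\ivee$, whose children have the same guards as $v$.

Let $v=A\to B$, and let $t$ be relevant at $v$. The node $B$ has the same guards as $v$, so the two relations agree at $B$ on all subsets of $t$. They therefore have the same critical subsets of $t$ for $B$. The guards of $A$ are those of $v$ together with $B$, so each of these critical subsets is relevant at $A$, and there the two relations agree on $A$. Now apply \eqref{eq:imp}.
\end{proof}

We mostly use the following modification, denoted $\vDash_{D,j}$. For $A\in\mathcal A_D$,
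\[
t\vDash_{D,j}A\quad\iff\quad\text{every $t'\subseteq t$ with $|t'|\le j$ supports $A$.}
\]
Lemma \ref{lem:guard} applies to it whenever the states relevant at members of $\mathcal A_D$ have at most $j$ worlds. Lemma \ref{lem:twin} also holds for $\vDash_{D,j}$, because the matching subsets in its proof do not grow in size.

Next we show that implications nested in consequents cost no alternation. Let $\Pos(v)$ be the set of nodes reached from $v$, including $v$, by descending without entering an antecedent. They all have the same guards as $v$.

\begin{definition}
Let $\vDash^*$ be a $D$-modification, and let $v$ have fewer than $D$ guards. A \emph{witness} for $(v,t)$ assigns a state $R(u)\subseteq t$ to each $u\in\Pos(v)$, subject to three conditions.
\begin{enumerate}
\item[(W1)] $R(v)\ne\emptyset$, and $R(u')\subseteq R(u)$ whenever $u'\in\Pos(v)$ is a child of $u\in\Pos(v)$.
\item[(W2)] Suppose $R(u)\neq\emptyset$. If $u$ is a leaf, then $R(u)\nvDash u$. If $u$ is a disjunction, both its children receive non-empty states. If $u$ is a conjunction or an implication, some child of $u$ in $\Pos(v)$ does.
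\item[(W3)] $R(B)\vDash^*A$ for every implication $A\to B$ in $\Pos(v)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:wit}
$t\nvDash^*v$ iff there is a witness for $(v,t)$.
\end{lemma}
\begin{proof}
Given a witness, induction from the leaves and persistency show that $R(u)\ne\emptyset$ implies $R(u)\nvDash^*u$. Hence $t\nvDash^*v$.

Conversely, put $R(v)=t$ and proceed downwards, so that each $R(u)$ is empty or fails to support $u$. An empty state is passed to the children. A non-empty state is passed to both children of a disjunction. At a conjunction it is passed to one conjunct that it does not support, and the other conjunct receives $\emptyset$. At $A\to B$, the node $B$ receives a subset that supports $A$ but not $B$.
\end{proof}

\subsection{Load and alternations}

\begin{theorem}\label{thm:loadup}
For each $r\ge1$, model checking on instances of load at most $r$ is in $\Pi^p_{r-1}$, where $\Pi^p_0=\mathsf P$.
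\end{theorem}
\begin{proof}
Let $t$ be relevant at $A\in\mathcal A_r$. By Lemma \ref{lem:crit}(a), each world of $t$ falsifies a leaf in each of the $r$ guards of $A$. It therefore falsifies no leaf of $A$. So $t$ is $A$-equivalent to $\emptyset$ and supports $A$. By Lemma \ref{lem:guard}, we may use the $r$-modification in which every state supports every $A\in\mathcal A_r$.

An implication with $r-1$ guards is now equivalent to its consequent. Thus, at nodes with $r-1$ guards, $\vDash^*$ is decided by evaluating a Boolean formula. If $\vDash^*$ is in $\Pi^p_e$ at nodes with $i+1$ guards, then by Lemma \ref{lem:wit} its complement is in $\Sigma^p_{e+1}$ at nodes with $i$ guards. After $r-1$ steps we reach the root.
\end{proof}

\begin{theorem}\label{thm:alt}
$\MC(\inqB)$ is decided by a polynomial-time alternating machine that makes $O(\sqrt m)$ alternations on formulas with $m$ leaves.
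\end{theorem}
\begin{proof}
Let $D=\lceil\sqrt m\rceil$. Among $D$ disjoint guards, one has at most $D$ leaves. By Lemmas \ref{lem:crit}(c) and \ref{lem:guard}, it suffices to decide $s\vDash_{D,D}\phi$.

To refute $t\vDash_{D,D}v$, the machine guesses $R$ existentially and checks (W1) and (W2). It then chooses an implication universally and verifies (W3) recursively. Verification is the dual procedure. Each recursive call adds a guard, so a member of $\mathcal A_D$ is reached after $O(D)$ alternations. There the machine chooses a subset with at most $D$ worlds, universally to verify and existentially to refute.

It remains to check, with $O(|t|)$ alternations, a claim that $t\vDash v$ has truth value $b$. This is trivial for $t=\emptyset$. Otherwise the machine guesses a bit $\beta(u)$ for each implication $u$ in $v$, claiming to tell whether $t\setminus\{w\}\vDash u$ for all $w\in t$. Correct bits determine the values of all nodes at $t$, since
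\[
t\vDash A\to B\quad\iff\quad\beta(A\to B)=1\text{ and }(t\nvDash A\text{ or }t\vDash B).
\]
The machine rejects unless the value computed for $v$ is $b$. It then chooses $u$ universally, and chooses $w\in t$, universally if $\beta(u)=1$ and existentially otherwise. It recursively checks that $t\setminus\{w\}\vDash u$ has value $\beta(u)$. Each round removes a world and costs a constant number of alternations.
\end{proof}

\subsection{Width}

Fix a decomposition $\Delta$ of $G$ of width at most $k$, where $k\ge1$. Every cut has two properties.
\begin{enumerate}
\item[(C1)] The vertices on either side have at most $2^k$ distinct neighbourhoods on the other side.
\item[(C2)] At most $9k$ edges of $T$ cross the cut.
\end{enumerate}
The first is immediate from the rank bound. For the second, restrict the matrix of the cut to the nodes of $T$. It then has at most three ones in each row and column, and its row space is spanned by at most $k$ of its rows. So it has at most $3k$ non-zero columns and at most $9k$ ones.

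For the rest of this section, put $D=9k+1$ and $j=3\cdot2^k$.

\begin{lemma}\label{lem:collapse}
A state relevant at a node with $D$ guards has at most $j$ worlds.
\end{lemma}
\begin{proof}
Suppose that $t$ is relevant and $|t|>j$. Descend in $\Delta$, always to a child that holds at least half of the remaining worlds of $t$, until at most $2|t|/3$ of them remain. The resulting cut has at least $|t|/3>2^k$ worlds of $t$ on each side.

The guards are disjoint subtrees, so by (C2) some guard $B$ contains no crossing edge. It lies entirely on one side of the cut. By (C1), two worlds of $t$ on the other side have the same trace on $B$. This contradicts Lemma \ref{lem:crit}(b).
\end{proof}

We may thus work with $\vDash_{D,j}$, which involves only $D$ rounds of witnesses. However, a witness is a binary relation between worlds and nodes, and monadic second-order logic (MSO) cannot quantify over such relations. We get around this by showing that \emph{maximal} witnesses conform to $\Delta$.

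Call a binary relation on the vertices of $G$ \emph{$q$-simple} if, for every node $\delta$ of $\Delta$, the elements of $X_\delta$ fall into at most $q$ classes according to their successors and predecessors outside $X_\delta$. We identify a witness $R$ with the relation $\{(w,u):w\in R(u)\}$. Put $\rho=2^{19k}+1$ and $q=\rho+2^\rho$.

\begin{lemma}\label{lem:simple}
If $(v,t)$ has a witness with respect to $\vDash_{D,j}$, then it has a $q$-simple one.
\end{lemma}
\begin{proof}
Take a witness $R$ that is maximal under inclusion. Let $X$ and $Y$ be the sides of a cut, in either order. Call a node of $\Pos(v)$ \emph{special} if one of the following holds:
\begin{itemize}
\item it is an endpoint of a crossing edge of $T$;
\item it is the consequent of an implication in $\Pos(v)$ whose antecedent contains such an endpoint.
\end{itemize}
These antecedents are disjoint from each other and from $\Pos(v)$. So by (C2) there are at most $18k$ special nodes.

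Let $w,w'\in t\cap X$ have the same neighbours in $Y$, and suppose that $w\in R(u)\Leftrightarrow w'\in R(u)$ for all special $u$. We claim that this equivalence holds for all $u\in\Pos(v)\cap Y$. Obtain $R'$ from $R$ by adding $w$ to $R(u)$ whenever $u\in Y$ and $w'\in R(u)$. This changes nothing at special nodes. We check that $R'$ is a witness.
\begin{itemize}
\item The inclusions in (W1) are preserved along edges inside $Y$ by construction. Along all other edges, neither endpoint is changed.
\item Condition (W2) is preserved, since only non-empty states are enlarged.
\item For (W3), let $A\to B$ be in $\Pos(v)$ with $R'(B)\neq R(B)$. Then $B\in Y$ and $B$ is not special. Neither $B$ nor any node of $A$ is an endpoint of a crossing edge, so $A$ lies entirely in $Y$. Thus $w$ and $w'$ have the same trace on $A$. By Lemma \ref{lem:twin}, $R'(B)\vDash_{D,j}A$.
\end{itemize}
Maximality gives $R'=R$. Exchanging $w$ and $w'$ proves the claim.

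Consider the matrix of $R$ with rows indexed by the worlds in $X$ and columns by the nodes in $Y$. By the claim and (C1), it has at most $2^k2^{18k}+1=\rho$ distinct rows, where the extra row accounts for worlds outside $t$. It therefore has at most $2^\rho$ distinct columns. Applying this to both orders of the sides shows that $R$ is $q$-simple.
\end{proof}

The next lemma is the usual encoding behind algorithms for bounded clique-width \cite{CMR}.

\begin{lemma}\label{lem:code}
There are an alphabet $\Gamma$ of size $2^{O(q^2)}$ and an MSO formula $\eta(x,y)$, depending only on $q$, with the following property. Every irreflexive $q$-simple relation $E$ is defined by $\eta$ on the leaves of $\Delta$ under some labelling of $\Delta$ by $\Gamma$. The labelling can be computed from $E$ in time polynomial in $|G|$ and $q$.
\end{lemma}
\begin{proof}
Number the classes at each node of $\Delta$ from $1$ to at most $q$. The class of a vertex at a child determines its class at the parent. If $x$ and $y$ lie below different children of a node, their classes at these children determine whether $E(x,y)$ and whether $E(y,x)$. Label each inner node with these two maps and two tables. The formula $\eta$ guesses the classes along the paths from $x$ and $y$ to their least common ancestor, checks them against the maps, and consults the appropriate table.
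\end{proof}

\begin{theorem}\label{thm:widthup}
An instance of $\MC(\inqB)$ of size $N$ whose graph has rank-width $k$ can be decided in time $\tow(O(k))\cdot N^{O(1)}$.
\end{theorem}
\begin{proof}
Compute a decomposition $\Delta$ of width $O(k)$, and rename its width $k$. By (C1) and (C2), the relations ``left child in $T$'', ``right child in $T$'' and ``falsifies'' are $q$-simple. Encode them on $\Delta$ by Lemma \ref{lem:code}. Also label each leaf of $\Delta$ with its role: a world, a leaf of $T$, or a connective.

We define MSO formulas $\Sup_i(v,S)$ over this labelled tree that express $S\vDash_{D,j}v$. For $i=D$ the formula is correct when $v\in\mathcal A_D$. For $i<D$ it is correct when $v$ has $i$ guards.

The formula $\Sup_D(v,S)$ says that for all $w_1,\dots,w_j\in S$ there are sets of nodes $Z_I$, for $I\subseteq\{1,\dots,j\}$, such that $v\in Z_{\{1,\dots,j\}}$ and the following conditions hold:
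\begin{itemize}
\item a leaf is in $Z_I$ iff no $w_a$ with $a\in I$ falsifies it;
\item a conjunction (disjunction) is in $Z_I$ iff both (one) of its children are;
\item $A\to B$ is in $Z_I$ iff, for all $J\subseteq I$, $A\in Z_J$ implies $B\in Z_J$.
\end{itemize}
These three conditions force $Z_I$ to be the set of nodes supported by $\{w_a:a\in I\}$. So $\Sup_D$ is correct.

For $i<D$, the formula $\Sup_i(v,S)$ says that no labelling by $\Gamma$ defines, through $\eta$, a witness for $(v,S)$. The set $\Pos(v)$ and conditions (W1) and (W2) are MSO-definable. Condition (W3) is expressed with one occurrence of $\Sup_{i+1}$. Correctness follows from Lemmas \ref{lem:wit}, \ref{lem:simple} and \ref{lem:code}. By Lemmas \ref{lem:guard} and \ref{lem:collapse}, $s\vDash\phi$ iff $\Sup_0$ holds of the root of $T$ and $s$.

The resulting sentence has length elementary in $k$, and its blocks of like quantifiers are nested to depth $O(k)$. The standard translation of MSO into deterministic tree automata \cite{TW} costs one exponential for each level of this nesting. So the automaton is built in time $\tow(O(k))$, and it remains to run it on $\Delta$.
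\end{proof}

\section{Lower bounds}\label{sec:lower}

We first give a variant of the translation in \cite{GC} in which the guards do all the quantifying. This economy yields the exact level of the hierarchy for each load. We then turn to width, and finally to the size of translations.

\subsection{Switching models and the translation}

Let $X_1,\dots,X_d$ be disjoint sets of Boolean variables, not all empty, and let $\zeta$ be a formula over them in negation normal form. Put
\[
\theta_d=\zeta,\qquad\theta_{i-1}=\forall X_i\,\neg\theta_i .
\]
Every closed prenex formula with $d$ alternating blocks, the first universal, is equivalent to some $\theta_0$. Indeed, take for $\zeta$ the matrix if $d$ is even, and its negation if $d$ is odd.

For each variable $x$ take non-empty sets of worlds $W_x^0$ and $W_x^1$, all pairwise disjoint, and let $W$ be their union. Each world $w$ has an atom $p_w$ with $V(p_w)=W\setminus\{w\}$. When all the sets are singletons this is, up to the choice of atoms, the \emph{switching model} of \cite{EL,GC}.

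An \emph{$i$-assignment} is a map $\sigma:X_1\cup\dots\cup X_i\to\{0,1\}$. Its state $s_\sigma$ is obtained from $W$ by removing $W_x^{1-\sigma(x)}$ for each $x$ in the domain of $\sigma$. Define
\[
C_x^b=\bigivee_{w\in W_x^b}p_w,\qquad
S_i=\bigivee_{x\in X_1\cup\dots\cup X_i}\!\!(C_x^0\land C_x^1)\ \ivee\bigivee_{x\in X_{i+1}\cup\dots\cup X_d}\!\!(C_x^0\ivee C_x^1),
\]
where empty disjunctions are omitted. A state fails to support $C_x^b$ iff it includes $W_x^b$. Hence the states critical for $S_i$ are exactly the states $s_\sigma$ of the $i$-assignments.

Obtain $\zeta^*$ from $\zeta$ by replacing $\vee$ with $\ivee$, each positive literal $x$ with some $p_w$ where $w\in W_x^0$, and each negative literal $\neg x$ with some $p_w$ where $w\in W_x^1$. The choice of $w$ may depend on the occurrence. Finally, put
\[
\chi_d=\zeta^*,\qquad\chi_{i-1}=\chi_i\to S_i .
\]

\begin{lemma}\label{lem:trans}
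An $i$-assignment $\sigma$ satisfies $\theta_i$ iff $s_\sigma\vDash\chi_i$. In particular, $\theta_0$ is true iff $W\vDash\chi_0$.
\end{lemma}
\begin{proof}
We use descending induction on $i$. For $i=d$, the state $s_\sigma$ supports the atom replacing a literal iff $\sigma$ satisfies that literal. The claim follows by induction on $\zeta$.

Now let $\sigma$ be an $(i-1)$-assignment. For an $i$-assignment $\tau$, we have $s_\tau\subseteq s_\sigma$ iff $\tau$ extends $\sigma$. So by \eqref{eq:imp}, $s_\sigma\nvDash\chi_{i-1}$ iff $s_\tau\vDash\chi_i$ for some such extension $\tau$. By the inductive hypothesis, this says that $\sigma$ falsifies $\forall X_i\neg\theta_i$.
\end{proof}

Let $G'$ be the graph formed from the full syntax tree of $\chi_0$ by joining each world $w$ to the occurrences of $p_w$. A world that falsifies a classical formula without $\bot$ falsifies one of its atoms. So $G$ arises from $G'$ by contracting subtrees of the syntax tree and deleting edges. Neither the load nor the pathwidth increases in this process.

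\subsection{Load and width}

\begin{theorem}\label{thm:load}
Model checking for $\inqB$ on instances of load at most $r$ is in $\mathsf P$ for $r=1$, and $\Pi^p_{r-1}$-complete for each $r\ge2$. Hardness holds even if every world falsifies exactly one atom and every atom occurs at most $r$ times.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:loadup}. For hardness, let $d=r-1$. Deciding the truth of $\theta_0$ is $\Pi^p_d$-complete \cite{Wrathall}. Choose the sets $W_x^b$ large enough to give distinct occurrences of literals distinct worlds. Each atom then occurs once in each of $S_1,\dots,S_d$ and at most once in $\zeta^*$. Apply Lemma \ref{lem:trans}.
\end{proof}

For width we need hard quantified formulas that are both narrow and shallow. A \emph{layout of width $c$} of a CNF or DNF is a sequence of \emph{bags}, each a set of at most $c$ variables, with two properties. Each variable occupies a non-empty interval of bags, and the variables of each clause or term lie together in some bag. The next lemma is a form of the compression technique of \cite{PV,AO,FHP}. Appendix \ref{app} proves the version we need.

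\begin{lemma}\label{lem:compress}
From a 3-CNF of size $N$ one can compute, in polynomial time, a closed prenex formula that is true iff the 3-CNF is satisfiable. It has $O(\log^*N)$ blocks, and its matrix is a 3-CNF or 3-DNF given with a layout of constant width.
\end{lemma}

\begin{theorem}\label{thm:width}
$\MC(\inqB)$ is decidable in time $\tow(O(k))\cdot N^{O(1)}$, where $N$ is the size of the instance and $k$ is the rank-width, clique-width, treewidth or pathwidth of its graph. There is an $\varepsilon>0$ such that, unless $\mathsf P=\mathsf{NP}$, it is not decidable in time $\tow(\lceil\varepsilon k\rceil)\cdot N^{O(1)}$ for any of these four parameters.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:widthup}. Each of the other three parameters is at most the pathwidth plus a constant, so it suffices to prove the lower bound for pathwidth.

Start from a 3-CNF of size $n$. Apply Lemma \ref{lem:compress}, and put an empty universal block in front if needed. Translate the result using singleton sets $W_x^b$, so that $d=O(\log^*n)$. Write each $S_i$ as a left-associated disjunction with one disjunct per variable, in the order in which the variables enter the layout. Write $\zeta^*$ in left-associated form too, ordering the clauses or terms by bags that contain them. This gives $d+1$ spines, each with pieces of constant size attached to it.

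Now sweep through the layout, attaching these pieces one at a time. Keep in the current bag:
\begin{itemize}
\item the $d$ implication nodes;
\item the last two nodes reached on each spine;
\item the two worlds of each variable in the current bag of the layout;
\item the nodes of the piece being attached.
\end{itemize}
This is a path decomposition of $G'$ of width $O(d)$. So $G$ has pathwidth $k\le c\log^*n$ for a constant $c$. With $\varepsilon=1/(2c)$ we have $\tow(\lceil\varepsilon k\rceil)\le n$ for large $n$, and the assumed algorithm would decide satisfiability in polynomial time.
\end{proof}

\subsection{The size of the translation}

An unconditional lower bound for arbitrary reductions would separate $\mathsf P$ from $\PSPACE$. We therefore consider translations which, like the one above, treat the prefix independently of the matrix. For $g:\{0,1\}^l\to\{0,1\}$, let $Q_l(g)$ be the truth value of $\forall x_1\exists x_2\forall x_3\cdots g(x_1,\dots,x_l)$.

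\begin{definition}\label{def:template}
A \emph{template} consists of a set of worlds $s$ and a binary tree with inner nodes labelled $\land$, $\ivee$ or $\to$. The tree has $m$ \emph{ordinary leaves}, each with a set of falsifying worlds, and $h$ further leaves called \emph{holes}. A \emph{filling} interprets each hole by a proposition. The template \emph{simulates $l$ quantifiers} if there is a filling for each $g:\{0,1\}^l\to\{0,1\}$ such that:
\begin{enumerate}
\item[(i)] $s$ supports the root iff $Q_l(g)=1$;
\item[(ii)] for each hole and each state $t$, the bit saying whether $t$ supports the hole is, as a function of $g$, a conjunction or a disjunction (possibly empty) of values $g(\sigma)$ and their negations.
\end{enumerate}
\end{definition}

\noindent
Condition (ii) prevents the filling from evaluating the quantifiers itself. Our translation, with singleton sets $W_x^b$ and one variable per block, gives a template with $2l$ worlds, one hole and $m\le2l^2$. To see that (ii) holds, write $\zeta$ in full disjunctive normal form. A non-empty state $t$ then supports $\zeta^*$ iff $\zeta(\sigma)=1$ for some $\sigma$ with $t\subseteq s_\sigma$. The translation of \cite{GC} has the same shape.

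We view alternations as layers of a circuit, following \cite{FSS}, and use two results of Razborov and Smolensky \cite{Razborov,Smolensky}.
\begin{enumerate}
\item[(R1)] For an AND or OR gate of any fan-in and $0<\gamma<1/2$, there is a random polynomial over $\mathbb F_3$ of degree $O(\log(1/\gamma))$ that computes the gate on each Boolean input with probability at least $1-\gamma$.
\item[(R2)] A polynomial over $\mathbb F_3$ that agrees with parity on nine tenths of $\{0,1\}^n$ has degree $\Omega(\sqrt n)$.
\end{enumerate}

\begin{theorem}\label{thm:template}
For every $a\ge1$ there is an $\varepsilon>0$ such that the following holds for all large $l$. If a template with at most $l^a$ worlds simulates $l$ quantifiers, then
\[
h\ge\varepsilon\,l/\log l\qquad\text{or}\qquad m\ge\varepsilon\,l^2/\log l .
\]
In particular, putting a formula with at least $l$ leaves in each hole gives $\Omega(l^2/\log l)$ leaves in total.
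\end{theorem}
\begin{proof}
We may assume $m\le l^2$. Let $e\le l$ be a positive integer, to be fixed later, and suppose $h\le e$. Put $D=2e$ and $j=\lfloor m/e\rfloor$.

A node with $D$ guards has at least $e$ guards without holes, and one of these has at most $j$ leaves. By Lemma \ref{lem:crit}(c), the states relevant at that node have at most $j$ worlds, whatever the filling. Lemmas \ref{lem:guard} and \ref{lem:wit} use only that leaves denote propositions, so they apply to filled templates. Hence $Q_l(g)=1$ iff $s\vDash_{D,j}\phi$, where $\phi$ is the root.

This gives a circuit for $Q_l$ whose inputs are the $2^l$ values of $g$. Besides negations, it has the following layers.
\begin{itemize}
\item One layer of AND and OR gates computes the bits in (ii).
\item For $A\in\mathcal A_D$ and $|t|\le j$, a gate computes whether $t\vDash A$. This is some Boolean function of at most $h2^j$ of the previous bits, since only subsets of $t$ are involved.
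\item One layer of AND gates computes $\vDash_{D,j}$ on $\mathcal A_D$.
\item For $i=D-1,\dots,0$, two layers compute $\nvDash_{D,j}$ at the nodes with $i$ guards. By Lemma \ref{lem:wit}, this is an OR over the maps $R$ that meet the conditions not depending on $g$. Each disjunct is an AND of the instances of (W2) at holes and the instances of (W3).
\end{itemize}
There are $2^{l^{O(1)}}$ gates, where the exponent depends only on $a$.

Apply (R1) to each AND and OR gate, with $1/\gamma$ equal to ten times the number of gates. The polynomials have degree at most $l^b$, for a constant $b\geq1$ depending only on $a$. Represent each gate of the second kind exactly, in degree at most $h2^j\le l2^j$. Composition gives a random polynomial that computes $Q_l$ on each input with probability at least $9/10$. Its degree is at most
\[
l^{\,b(2D+2)+1}\,2^j .
\]

The function $Q_l$ is the complete binary AND/OR tree of depth $l$. We have $y\oplus z=(y\vee z)\wedge(\neg y\vee\neg z)$, and there is a similar formula for the complement. So parity on $2^{\lfloor l/2\rfloor}$ variables is obtained from $Q_l$ by substituting literals for its inputs. Make this substitution, and fix the random choices by averaging. Then (R2) yields
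\[
(b(4e+2)+1)\log l+j\ \ge\ l/4-O(1).
\]
Now take $e=\lfloor l/(40b\log l)\rfloor$. For large $l$ we obtain $j\ge l/8$, and so $m\ge el/8$. Thus $h>e$ or $m\ge el/8$, as required.
\end{proof}

\section{Conclusions}\label{sec:concl}

An inquisitive antecedent only sees worlds that its consequent needs in order to fail. Under nesting, a world stays visible only if every guard mentions it and distinguishes it from the other visible worlds. The formulas $S_k$ of \cite{GC} do exactly this, and our results show that the work cannot be avoided. Bounded load confines model checking to a level of the polynomial hierarchy, bounded width makes it tractable, and $m$ leaves buy only $O(\sqrt m)$ alternations.

A factor of $\log l$ separates Theorem \ref{thm:template} from the upper bound, and we do not know which of the two is tight. It would also be interesting to extend the width theorem to inquisitive modal logic, where the modalities move to states that are not subsets of the current one.

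\appendix
\section{Compressing a layout}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
We first describe one compression step. Let $\zeta$ be a 3-CNF with $n$ variables and clauses in total, given with a layout of width $c\ge2$. Repeat literals so that each clause has exactly three. We construct a 3-DNF $\zeta'$ with $O(n\log c)$ variables and terms, and a layout of it of width $O(\log c)$, such that $\zeta$ is equivalent to $\forall Y\zeta'$ for a set $Y$ of new variables.

Colour the variables greedily with $c$ colours, in the order in which they enter the layout, so that variables sharing a bag have different colours. Go through the bags and list \emph{events}. At each bag, first \emph{introduce} the variables that are new in it, and then \emph{check} the clauses that it contains and that have not yet been checked.

For a triple of colours $(a_1,a_2,a_3)$, consider a program with four bits $b_1,b_2,b_3,f$. Initially $f=1$ and the other bits are $0$. It processes the events as follows.
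\begin{itemize}
\item When $x$ is introduced, it sets $b_i:=x$ for each $i$ such that $x$ has colour $a_i$.
\item When a clause is checked whose three variables have colours $a_1,a_2,a_3$, in this order, it evaluates the clause on $b_1,b_2,b_3$. If the result is false, it sets $f:=0$.
\end{itemize}
No other variable of the colour of $x$ is introduced while $x$ is in the bags. So every clause is evaluated on the right values, and $\zeta$ is true iff the program ends with $f=1$ for every triple.

Write the triple in $3\lceil\log c\rceil$ bits; strings that do not name a colour match no variable. Each event is handled by $O(\log c)$ gates of fan-in at most two. These gates read the bits of the triple, the previous four bits, and at most one variable of $\zeta$. Let $Y$ consist of the bits of the triple and one variable for each gate. Let $\zeta'$ say that some gate variable has the wrong value given its inputs, or that the final value of $f$ is $1$. This is a 3-DNF, and $\forall Y\zeta'$ is equivalent to $\zeta$.

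For the layout of $\zeta'$, take one bag per event. It holds the bits of the triple, the gates of this event and of the previous one, and the variable being introduced, if any. This has width $O(\log c)$. Dually, a 3-DNF is equivalent to $\exists Y\zeta'$ for a 3-CNF $\zeta'$ with the same bounds.

Now start from the existential closure of the given 3-CNF, with a single bag, and iterate. Each step adds one block and replaces the width $c$ by $O(\log c)$. After $O(\log^*N)$ steps the width is bounded by a constant. The first step multiplies the number of variables and clauses by $O(\log N)$, and each later step multiplies it by $O(\log\log N)$. The total size, and the running time, are therefore polynomial in $N$.
\end{proof}

\end{document}
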